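\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\PN}{\mathcal{P}_{n,\mathcal{N}}}

\title[Variance Estimation With Large Clusters]{A Short Proof of the Impossibility of Consistent Variance Estimation With Large Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Kojevnikov and Song that the long run variance of clustered observations is consistently estimable exactly when the sum of the squared cluster shares tends to zero. The original proof establishes contiguity by analyzing a log-likelihood process. We replace that analysis by one pointwise inequality between normal densities, which shows that two distributions with different long run variances have half of their mass in common. We work under two conditions that the original proof uses but the printed statement omits. Without them, both directions of the theorem are false. We determine exactly the cluster structures for which the printed impossibility claim holds, and prove it for all of them from the same inequality. We also correct the companion result on the discrimination of the mean.

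\medskip
\noindent\textsc{Key words.} Cluster Dependence; Long Run Variance; Consistent Estimability; Consistent Discrimination; Minorization
\end{abstract}

\maketitle

\section{Introduction}

A standard error is only as credible as the assumption on dependence behind it. Cluster dependence is attractive because it assumes little: the sample splits into independent groups, and nothing is said about the dependence inside a group. The price is that the variance of the sample mean must be learned from replication across groups, and this may fail when one group holds a sizable part of the data.

The literature reflects this difficulty. The consistency results of \citet{HL} and \citet{DMN} for the cluster-robust variance estimator of \citet{LZ} require each cluster to be a vanishing fraction of the sample. Methods designed for a few large clusters, such as those of \citet{IM}, \citet{BCH} and \citet{CRS}, do without a consistent variance estimator.

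\citet{KS}, hereafter KS, showed that the difficulty is shared by all estimators.\footnote{All references to their statements and proofs are to the arXiv version dated June 7, 2023.} For observations $X_{n,1},\dots,X_{n,n}$ in clusters of sizes $n_1,\dots,n_{M_n}$, let
\[
\sigma_{LR}^2=\Var\Big(\frac{1}{\sqrt n}\sum_{i=1}^n X_{n,i}\Big)
\quad\text{and}\quad
h_n=\sum_{m=1}^{M_n}\Big(\frac{n_m}{n}\Big)^2 .
\]
Their Theorem 4.1 says that, in a model containing certain Gaussian distributions, $\sigma_{LR}^2$ is consistently estimable if and only if $h_n\to0$. The substantial part is necessity. The proof in KS, the only one we know of, takes seven lemmas. It derives a log-likelihood ratio from spectral decompositions, proves tightness and uniform integrability, and obtains contiguity from Prohorov's theorem and Le Cam's first lemma.

Our main contribution is to replace these steps by one observation. If $R$ is a correlation matrix, $D$ is positive definite, and $R-D$ is positive semidefinite, then the centered normal densities with these covariance matrices satisfy
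\begin{equation}\label{key}
f_R(x)\ge\sqrt{\det D}\,f_D(x)\quad\text{for every }x .
\end{equation}
For the two distributions that KS compare, a single diagonal matrix $D$ with $\sqrt{\det D}\ge1/2$ works. Thus, under either one, the data may be regarded as coming with probability one half from the same third distribution. On that event, no estimator can be close to both long run variances. The argument holds at each sample size and needs no limit theorem, likelihood expansion, or divergence between measures.

The statement of the theorem needs care, because it is false as printed. The necessity proof in KS uses two Gaussian distributions that in general lie outside the class named in their hypothesis. Their sufficiency proof uses two moment bounds that the hypothesis does not supply. Our Theorem \ref{thm:main} proves each direction under what the original proof of that direction uses, and nothing more. We then give counterexamples to both printed directions, and prove the printed impossibility claim for every cluster structure for which it is true. The other impossibility result of KS, on testing the mean with one cluster, also fails as printed, and we give a corrected version with a short proof. The proof of Theorem \ref{thm:main} does not depend on these additional results.

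The ingredients of our proof are classical. Bounding the estimation error through the overlap of two distributions is the method of \citet{LC}. The overlap is usually controlled by a Hellinger, Kullback--Leibler or chi-square calculation \citep[Chapter 2]{Ts}. We exhibit a common component instead, as in Doeblin's minorization condition for Markov chains \citep{MT}. Inequality \eqref{key} combines Hadamard's bound $\det R\le 1$ with the familiar comparison of normal densities with ordered covariance matrices. The pair of distributions and the choice of estimator are taken from KS.

Apart from KS, the closest work is \citet{He}. He showed that neither a constant correlation among Gaussian observations nor their mean is consistently estimable, and likewise the variance of a random effect with a fixed number of groups. His Lemma 2.2 compares an equicorrelated sample, given its mean, with an independent sample of smaller variance. Our common component is a distribution of this kind. His correlations are fixed, whereas here they vanish with $n$ and the cluster structure is arbitrary. More recently, \citet{Yap} proved an impossibility result for quadratic variance estimators, and \citet{PK} obtained minimax rates for weighted covariances on dependency graphs of bounded degree. In both papers the obstacle is heterogeneity of the means, which is absent here.

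Section 2 sets out the model. Section 3 deals briefly with the mean. Section 4 presents the main theorem and examines its hypotheses, and Section 5 concludes. All proofs are collected in the appendix, where Sections \ref{app:prelim} and \ref{app:main} contain the whole proof of the main theorem.

\section{Cluster Dependence}

For $n\ge2$, let $N_{n,1},\dots,N_{n,M_n}$ be a known partition of $\{1,\dots,n\}$ into clusters of sizes $n_1,\dots,n_{M_n}$. A \emph{model} $\Pn$ is a set of distributions of $X_n=[X_{n,1},\dots,X_{n,n}]^\top$. Under each of them, the clusters are independent, the observations have a common mean $\mu$, and $\sigma_{LR}^2$ is finite. We write $\overline X_n$ for the sample mean and
\[
S_m=\sum_{i\in N_{n,m}}(X_{n,i}-\mu)
\]
for the centered cluster sums. Let $K_n$ be the number of clusters with $n_m\ge2$, and let $n^*$ be the total number of observations in these clusters. Note that either $n^*=0$ or $n^*\ge2$.

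Let $\Phi(v,\Sigma)$ denote the normal distribution with mean $v$ and covariance matrix $\Sigma$, and let $\one_k$ be the $k$-vector of ones. We write $A\succeq B$ when $A-B$ is positive semidefinite. The $k\times k$ equicorrelation matrix is
\[
C_k(\rho)=(1-\rho)I_k+\rho\one_k\one_k^\top .
\]

Two Gaussian families appear in KS. The first is in their \emph{statements}. Let $\Sigma_n(\sigma^2,\delta)$ be block diagonal with blocks $\sigma^2C_{n_m}(\delta/n_m)$, and put
\[
\PN(\sigma^2)=\big\{\Phi(\mu\one_n,\Sigma_n(\sigma^2,\delta)):\mu\in\mathbf R,\ \delta\in(0,1]\big\},
\qquad
\PN=\bigcup_{\sigma^2>0}\PN(\sigma^2).
\]
These are their local-to-independence common shock (LTIC) distributions. Summing the entries of the covariance matrix gives
\begin{equation}\label{ltic}
\sigma_{LR}^2=\sigma^2\Big(1+\delta\,\frac{n^*-K_n}{n}\Big)\in[\sigma^2,2\sigma^2].
\end{equation}

The second family is in their \emph{proof} of necessity. For $n^*>0$ and $t\in[0,1]$, let $R_n(t)$ be block diagonal with blocks $C_{n_m}(t/n^*)$, and put
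\[
G_{n,t}=\Phi(0,\sigma^2R_n(t)).
\]
This has the LTIC form, but with a parameter $\delta_m=tn_m/n^*$ that varies across clusters.

\section{Consistent Discrimination of the Mean}

We first recall the notion of discrimination used by KS.

\begin{definition}
The mean is \emph{consistently discriminated at level $\alpha$} in $\Pn$ if some sequence of tests $\varphi_n:\mathbf R^n\to[0,1]$ has two properties. First, $\limsup_n\E[\varphi_n(X_n)]\le\alpha$ along every sequence in $\Pn$ with $\mu=0$. Second, $\E[\varphi_n(X_n)]\to1$ along every sequence in $\Pn$ with $\liminf_n\mu/\sigma_{LR}>0$.
\end{definition}

Theorem 3.1 of KS asserts that this is impossible if $M_n=1$, $\alpha<1/2$ and $\PN\subset\Pn$. Part (i) below is a counterexample. Part (ii) shows that the conclusion is restored by one more null distribution, whose common shock does not vanish.

\begin{theorem}\label{thm:mean}
Suppose that $M_n=1$ for all $n$, and let $\alpha\in(0,1/2)$.

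(i) The mean is consistently discriminated at level $\alpha$ in $\PN$.

(ii) Suppose that, for some fixed $\tau>0$, each $\Pn$ contains $\PN$ and the distribution $\Phi(0,\Sigma_n(1,1)+\tau^2\one_n\one_n^\top)$. Then the mean is not consistently discriminated at level $\alpha$ in $\Pn$.
\end{theorem}

Part (i) holds because $\sigma^2$ can be estimated, and \eqref{ltic} then yields a conservative $t$-test. In particular, the randomized sign test in the proof of KS, whose power is at most $2\alpha$, is not uniformly most powerful. Part (ii) rests on the fact, also used by \citet{He}, that a realized common shock acts as a shift of the mean.

\section{Consistent Estimation of Variance}

\subsection{Consistent Estimability}

We use the uniform version of the definition in KS. It is equivalent to consistency along every sequence of distributions in the model.

\begin{definition}
The long run variance is \emph{consistently estimable} in $\Pn$ if there are estimators $\hat\theta_n=\hat\theta_n(X_n)$ such that, for every $\epsilon>0$,
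\[
\sup_{P\in\Pn}P\big\{|\hat\theta_n-\sigma_{LR}^2(P)|\ge\epsilon\big\}\to0 .
\]
\end{definition}

The following lemma is our only tool for the necessity part.

\begin{lemma}\label{lem:key}
Let $R_0,R_1$ be $n\times n$ correlation matrices, and let $D$ be a positive definite matrix with $R_0\succeq D$ and $R_1\succeq D$. Let $P_j=\Phi(0,\sigma^2R_j)$, where $\sigma^2>0$. Then, for any estimator $\hat\theta$ and any real numbers $\theta_0,\theta_1,\epsilon$ with $|\theta_1-\theta_0|\ge2\epsilon$,
\[
P_0\{|\hat\theta-\theta_0|\ge\epsilon\}+P_1\{|\hat\theta-\theta_1|\ge\epsilon\}\ge\sqrt{\det D}.
\]
\end{lemma}

\subsection{A Necessary and Sufficient Condition}

Necessity requires a model that is not too small, and sufficiency a model that is not too large.

\begin{assumption}\label{as:G}
There are constants $\sigma^2>0$ and $0\le a<b\le1$ such that $G_{n,a},G_{n,b}\in\Pn$ whenever $n^*>0$.
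\end{assumption}

The necessity proof in KS uses the case $a=0$ and $b<1/2$. The assumption also follows from their hypothesis $\PN(\sigma^2)\subset\Pn$ if the LTIC class is read as allowing a separate $\delta_m\in(0,1]$ for each cluster. In that case, take $a=1/2$ and $b=1$.

\begin{assumption}\label{as:M}
There is a constant $C$ such that, for all $n$ and all $P\in\Pn$,
\[
\sigma_{LR}^2\le C\quad\text{and}\quad\sum_{m=1}^{M_n}\Var(S_m^2)\le C\sum_{m=1}^{M_n}n_m^2 .
\]
\end{assumption}

These are the two bounds invoked in the sufficiency proof in KS, the first to replace $\overline X_n$ by $\mu$ and the second to control the mean squared error. They hold if the fourth moments of $S_m/\sqrt{n_m}$ are uniformly bounded. In particular, they hold for both Gaussian families with $\sigma^2$ fixed, so the two assumptions are compatible.

Define the usual cluster-robust estimator
\[
\hat\sigma_{LR}^2=\frac1n\sum_{m=1}^{M_n}\Big(\sum_{i\in N_{n,m}}(X_{n,i}-\overline X_n)\Big)^2 .
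\]

\begin{theorem}\label{thm:main}
The condition $h_n\to0$ is necessary for consistent estimability of $\sigma_{LR}^2$ in $\Pn$ under Assumption \ref{as:G}, and sufficient under Assumption \ref{as:M}. More precisely, the following bounds hold.

(i) Under Assumption \ref{as:G}, for every $n$ with $n^*>0$ and every estimator $\hat\theta_n$,
\[
\sup_{P\in\Pn}P\Big\{|\hat\theta_n-\sigma_{LR}^2(P)|\ge\frac{\sigma^2(b-a)}{2}\Big(h_n-\frac1n\Big)\Big\}\ge\frac14 .
\]

(ii) Under Assumption \ref{as:M}, for every $n$,
\[
\sup_{P\in\Pn}\E\big|\hat\sigma_{LR}^2-\sigma_{LR}^2(P)\big|\le(\sqrt C+3C)\sqrt{h_n}.
\]
\end{theorem}

Since the cluster shares sum to one,
\[
\Big(\max_m\frac{n_m}{n}\Big)^2\le h_n\le\max_m\frac{n_m}{n}.
\]
Hence $h_n\to0$ says exactly that the largest cluster is negligible. Under the two assumptions, this gives Corollary 4.1 of KS without their side condition $\liminf_n n^*/n>0$.

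\subsection{The Theorem Under Its Printed Hypothesis}

In place of the two assumptions, Theorem 4.1 of KS requires only that $\PN(\sigma^2)\subset\Pn$, with $\delta$ common to all clusters. The next result determines when this hypothesis rules out consistent estimation. Let
\[
\kappa_n=\frac{n^*}{n\sqrt{K_n}},
\]
with $\kappa_n=0$ if $K_n=0$.

\begin{theorem}\label{thm:printed}
Fix $\sigma^2>0$.

(i) If $\kappa_n\not\to0$, then $\sigma_{LR}^2$ is not consistently estimable in any model that contains $\PN(\sigma^2)$.

(ii) If $\kappa_n\to0$, then $\sigma_{LR}^2$ is consistently estimable in $\PN(\sigma^2)$.
\end{theorem}

Because $h_n\le K_n\kappa_n^2+1/n$, part (i) gives the necessity claim of KS exactly as printed whenever the number of non-singleton clusters is bounded. In general, however, the claim is false. Take $\lfloor n/4\rfloor$ clusters of size two, and put the remaining observations in one cluster. Then $h_n\to1/4$ but $\kappa_n\to0$, so part (ii) provides a consistent estimator in $\Pn=\PN(\sigma^2)$. The many pairs reveal the common $\delta$, and with it the dependence in the large cluster.

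The printed sufficiency claim fails for a different reason: nothing in it excludes rare events that carry much of the variance. The construction follows the idea of \citet{BS}.

\begin{proposition}\label{prop:tail}
For every $\sigma^2>0$ and every sequence of cluster structures, there is a model containing $\PN(\sigma^2)$ in which $\sigma_{LR}^2$ is not consistently estimable. For some cluster structures with $h_n\to0$, the model can be chosen so that $\sigma_{LR}^2$ and each central moment of the observations are uniformly bounded.
\end{proposition}

Thus moment bounds on individual observations cannot replace the bound on cluster sums in Assumption \ref{as:M}.

\section{Conclusion}

A within-cluster correlation of order $1/n$ leaves a fixed part of a Gaussian distribution unchanged, yet it moves the long run variance by an amount of order $h_n-1/n$. These two facts suffice for the impossibility of consistent variance estimation with a large cluster. The counterexamples mark the scope of the result. Impossibility can fail if the model lets small clusters reveal the dependence in large ones, and estimability can fail if the tails of the cluster sums are unrestricted.

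\section{Appendix: Mathematical Proofs}

\subsection{Preliminary Result}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Rescaling the data, we may take $\sigma^2=1$. The eigenvalues of $R_j$ are positive and average to one, so $\det R_j\le1$ by the arithmetic--geometric mean inequality. Also, $R_j\succeq D$ implies $D^{-1}\succeq R_j^{-1}$. Hence the density of $P_j$ satisfies
\[
\frac{\exp(-x^\top R_j^{-1}x/2)}{(2\pi)^{n/2}\sqrt{\det R_j}}
\ge\frac{\exp(-x^\top D^{-1}x/2)}{(2\pi)^{n/2}}=:g(x).
\]
By the triangle inequality, the sets $A_j=\{x:|\hat\theta(x)-\theta_j|\ge\epsilon\}$, $j=0,1$, cover $\mathbf R^n$. Therefore
\[
P_0(A_0)+P_1(A_1)\ge\int_{\mathbf R^n}g(x)\,dx=\sqrt{\det D}.\qedhere
\]
\end{proof}

\subsection{Consistent Estimation of Variance}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $D$ be diagonal, with entry $1$ for each singleton cluster and entry $1-1/n^*$ for each of the other $n^*$ observations. Since $n^*\ge2$, Bernoulli's inequality gives
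\[
\sqrt{\det D}=(1-1/n^*)^{n^*/2}\ge1/2 .
\]
The blocks of $R_n(t)-D$ are zero for singletons and equal $((1-t)I_{n_m}+t\one_{n_m}\one_{n_m}^\top)/n^*$ otherwise. Thus $R_n(t)\succeq D$ for all $t\in[0,1]$. Summing the entries of the covariance matrices and using $n^*\le n$, we get
\[
\sigma_{LR}^2(G_{n,b})-\sigma_{LR}^2(G_{n,a})
=\frac{\sigma^2(b-a)}{nn^*}\sum_{m=1}^{M_n}n_m(n_m-1)
\ge\sigma^2(b-a)\Big(h_n-\frac1n\Big).
\]
Apply Lemma \ref{lem:key} with $2\epsilon$ equal to the right-hand side. The error probabilities under $G_{n,a}$ and $G_{n,b}$ sum to at least $1/2$, which proves (i). If $h_n\not\to0$, then $h_n-1/n$ is bounded away from zero along a subsequence, on which necessarily $n^*>0$. So no estimator is consistent.

\medskip
(ii) Let $Y$ and $w$ be the vectors with entries $Y_m=S_m/\sqrt n$ and $w_m=n_m/n$, and let $T=\sum_mY_m=\sqrt n(\overline X_n-\mu)$. Then $\|w\|^2=h_n\le1$ and
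\begin{equation}\label{expand}
\hat\sigma_{LR}^2=\|Y-Tw\|^2=\|Y\|^2-2Tw^\top Y+T^2\|w\|^2 .
\end{equation}
The $Y_m$ are independent and centered, so
\[
\E\|Y\|^2=\E T^2=\sigma_{LR}^2\le C
\quad\text{and}\quad
\Var(\|Y\|^2)=\frac1{n^2}\sum_{m=1}^{M_n}\Var(S_m^2)\le Ch_n .
\]
By \eqref{expand} and the Cauchy--Schwarz inequality,
\[
\E|\hat\sigma_{LR}^2-\sigma_{LR}^2|\le\sqrt{Ch_n}+2C\sqrt{h_n}+Ch_n .
\]
This proves (ii), and Markov's inequality gives consistency when $h_n\to0$.
\end{proof}

\subsection{Results Under the Printed Hypothesis}

\begin{proof}[Proof of Theorem \ref{thm:printed}]
(i) Along a subsequence, $\kappa_n\ge c>0$, and hence $K_n\le c^{-2}$ and $n^*/n\ge c$. Let $D$ be diagonal, with block $1$ for singletons and block $(1-1/n_m)I_{n_m}$ otherwise. As in the preceding proof, $\Sigma_n(1,\delta)\succeq D$ for all $\delta\in(0,1]$, and $\sqrt{\det D}\ge2^{-K_n}\ge2^{-1/c^2}$. Since $K_n\le n^*/2$, formula \eqref{ltic} shows that the long run variances at $\delta=1/2$ and $\delta=1$ differ by at least $\sigma^2c/4$. Apply Lemma \ref{lem:key} to these two distributions, with $\mu=0$ and $\epsilon=\sigma^2c/8$.

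\medskip
(ii) In this model $\sigma^2$ is a known constant, and $\sigma_{LR}^2=\sigma^2$ if $K_n=0$. Suppose that $K_n\ge1$, and let $m$ range over the non-singleton clusters only. Writing $\overline X_{m,n}$ for the mean of cluster $m$, define
\[
V=\frac1{K_n}\sum_m n_m(\overline X_{m,n}-\overline X_n)^2
\quad\text{and}\quad
\beta=\frac1{K_n}\sum_m\Big(1-\frac1{n_m}\Big)\ge\frac12 .
\]
Then $V=\|U-Tv\|^2$, where $U_m=S_m/\sqrt{n_mK_n}$, $v_m=\sqrt{n_m/(nK_n)}$ and $T=\sqrt n(\overline X_n-\mu)$. The $U_m$ are independent centered normal variables with variances $\sigma^2(1+\delta(1-1/n_m))/K_n$. Consequently,
\[
\E\|U\|^2=\sigma^2(1+\beta\delta)\le2\sigma^2
\quad\text{and}\quad
\Var(\|U\|^2)\le8\sigma^4/K_n .
\]
Also, $\E T^2\le2\sigma^2$ and $\|v\|^2\le1/K_n$. Expanding the square as in \eqref{expand} gives
\[
\E|V-\sigma^2(1+\beta\delta)|\le\frac{(\sqrt8+4+2)\sigma^2}{\sqrt{K_n}}\le\frac{9\sigma^2}{\sqrt{K_n}} .
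\]
By \eqref{ltic}, the estimator
\[
\hat\theta_n=\sigma^2+\frac{n^*-K_n}{n\beta}(V-\sigma^2)
\]
therefore satisfies $\E|\hat\theta_n-\sigma_{LR}^2|\le18\sigma^2\kappa_n$ for all $\mu$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
Take $p_n\in(0,1]$ with $p_n\to0$, and let $Z\sim\Phi(0,\Sigma_n(\sigma^2,1))$. Let $\xi$ be independent of $Z$, equal to each of $\pm\sqrt{n/p_n}/n_1$ with probability $p_n/2$, and equal to zero otherwise. Form $Z'$ by adding $\xi$ to every coordinate of $Z$ in the first cluster. Let $\Pn$ consist of $\PN(\sigma^2)$ and the distribution of $Z'$.

The vector $Z'$ has mean zero and independent clusters. Its long run variance exceeds that of $Z$ by $n_1^2\E[\xi^2]/n=1$. On the event $\{\xi=0\}$, any estimator takes the same value at $Z$ and $Z'$, and so misses one of the two long run variances by at least $1/2$. The two error probabilities thus sum to at least $1-p_n$, which rules out consistency.

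For the last claim, take $n_1=\lceil n^{3/4}\rceil$, let all other clusters be singletons, and set $p_n=n/n_1^2$. Then $h_n\to0$, $|\xi|\le1$, and $\sigma_{LR}^2\le2\sigma^2+1$ throughout $\Pn$.
\end{proof}

\subsection{Consistent Discrimination of the Mean}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
(i) Let $s_n^2=(n-1)^{-1}\sum_i(X_{n,i}-\overline X_n)^2$, and let $z>0$ be the $1-\alpha$ quantile of the standard normal distribution. Consider the test that rejects when $\sqrt n\,\overline X_n>2zs_n$.

Under a member of $\PN$, the observations are i.i.d.\ normal variables with variance $\sigma^2(1-\delta/n)$ plus a common shock, and the shock cancels in $s_n^2$. So $(n-1)s_n^2/\sigma^2$ is distributed as $(1-\delta/n)\chi^2_{n-1}$, and $s_n/\sigma\to1$ in probability along every sequence in $\PN$. By \eqref{ltic}, we have $\sigma_{LR}\le2s_n\le3\sigma_{LR}$ with probability tending to one.

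Now $\sqrt n\,\overline X_n/\sigma_{LR}$ is normal with mean $\sqrt n\mu/\sigma_{LR}$ and variance one. Hence the rejection probability is at most $\alpha+o(1)$ when $\mu=0$. It tends to one whenever $\sqrt n\mu/\sigma_{LR}\to\infty$, and in particular when $\liminf_n\mu/\sigma_{LR}>0$.

\medskip
(ii) Suppose that tests $\varphi_n$ consistently discriminate the mean at level $\alpha$. Let $W_n\sim\Phi(0,\Sigma_n(1,1))$, and put $\pi_n(u)=\E[\varphi_n(W_n+u\one_n)]$. For fixed $u>0$, the distribution of $W_n+u\one_n$ lies in $\PN$ and has $\mu/\sigma_{LR}\ge u/\sqrt2$. Thus $\pi_n(u)\to1$.

Let $\eta\sim\Phi(0,\tau^2)$ be independent of $W_n$. The distribution of $W_n+\eta\one_n$ belongs to $\Pn$ and has mean zero. By Fatou's lemma,
\[
\alpha\ge\liminf_{n\to\infty}\E[\varphi_n(W_n+\eta\one_n)]
=\liminf_{n\to\infty}\E[\pi_n(\eta)]\ge P\{\eta>0\}=\frac12 ,
\]
which is a contradiction.
\end{proof}

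\end{document}
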